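# The Cost of Mislabeled Out-of-Distribution Samples in Kernel-Based Operational Design Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

An Operational Design Domain (ODD) can be derived from data by placing a Gaussian kernel on each recorded operating point and then shrinking kernels until all out-of-distribution (OOD) samples are rejected. This greedy adjustment, proposed by Christensen et al., is known to terminate, but the existing convergence theory covers only the region before adjustment. This paper determines how much valid operating space the adjustment destroys. Consider $N$ uniform anchor points in a compact Lipschitz region of dimension $n\ge2$, fixed thresholds, and calibrated or fixed kernel parameters. If at most $\delta N$ OOD samples are mislabeled, then for small $\delta$ and large $N$ the lost fraction of the region is $O(\delta\ln^{n/2}(1/\delta))$. The bound allows adversarial placement and any number of correct OOD samples, and uniformly random errors attain its order. It rests on a deterministic maximum principle for the rule that selects the most-violated sample. The rule matters: with another deterministic choice among the violated samples, $\delta N$ errors erase a fraction $1-\delta$ of the region. It also follows that the adjusted, calibrated ODD converges in volume whenever $o(N)$ OOD samples are mislabeled.

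## 1 Introduction

The safety argument for an AI-based system applies only within its ODD. When this set of operating conditions is inferred from recorded data, errors in the data become errors in the ODD, and an assurance case has to quantify their effect.

The autoSAFE construction of Christensen et al. [1] represents the ODD as a superlevel set of a noisy-OR of Gaussian kernels. Samples labeled as OOD act as hard constraints. While a constraint is violated, the algorithm selects the most-violated sample and shrinks the kernel that contributes most to it. Every label is trusted, and no kernel is ever widened again. This raises a natural question: *how much of the true ODD is lost when some OOD labels are wrong?*

The difficulty is that the constraints involve all kernels together. Many distant kernels can keep a sample violated, so that a nearby kernel continues to shrink even when its own contribution is tiny. It is therefore unclear whether a small error rate causes a small loss as the dataset grows. For general selection rules it does not (Theorem 4.3).

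This work shows that the most-violated rule prevents such a collapse. Gaussian tails are subharmonic, so a sum of tails cannot peak at a sample that is well surrounded by other samples. A quantitative version of this observation, applied at all scales, limits the shrinkage for arbitrary data (Theorem 4.2). For uniform anchors in dimension $n\ge2$ and fixed thresholds, it gives the sharp asymptotic loss $\delta\ln^{n/2}(1/\delta)$ at a small error rate $\delta$ (Theorem 4.1). The same tools give an exclusion guarantee between the OOD samples and convergence of the adjusted region. The proofs are in the appendices.

## 2 State of the Art

The closest work is [1]. It proves that the adjustment terminates (Proposition C.1) and that the *unadjusted* calibrated region converges in volume (Theorem D.5). After adjustment, it guarantees exclusion at the observed OOD samples, and it measures the loss of valid points experimentally. Its discussion of limitations notes that label errors were not evaluated. The counting argument behind its termination proof shows that a shrunk kernel had affinity at least of order $1/N$ at the selected sample. That estimate holds for every selection rule, so by Theorem 4.3 it cannot yield tolerance of a fixed error rate.

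Shrinking prototypes at conflicting samples goes back to the networks of Reilly, Cooper, and Elbaum [2] and to the Dynamic Decay Adjustment of Berthold and Diamond [3]. These methods constrain each prototype separately, so the interaction studied here does not arise.

The error caused by fitting all noisy labels has been studied for other learning rules. It is linear in the noise rate for the nearest-neighbor classifier [4], an instance of *tempered overfitting* [5]. For Nadaraya–Watson interpolators with exponent above the dimension, Barzilai et al. [6] bound the error under random flips between a power of $\delta$ and $\delta\,\mathrm{polylog}(1/\delta)$. Those predictors have closed forms. The present work treats the output of an iterative procedure, determines the power of the logarithm, and allows adversarial errors.

One ingredient is classical: the exponential integrability of the Marcinkiewicz integral, which measures the holes of a set across scales [7, 8]. Its short proof by duality, following Fefferman and Stein [8], is included as Lemma A.3.

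## 3 Mathematical Representation of the OOD Adjustment

Throughout, $|E|$ is the volume of $E$, $\#E$ its cardinality, $B(x,r)$ a closed Euclidean ball, $d(x,E)$ the point-to-set distance, and $\ln_+=\max\{\ln,0\}$. Fix thresholds $0<\xi<\zeta<1$, a shrink factor $c\in(0,1)$, and $\Lambda\ge1$.

**Definition 3.1 (Affinity [1]).** Let $x_1,\dots,x_N\in\mathbb R^n$ be anchors with positive-definite matrices $\Sigma_i$ of condition number at most $\Lambda$. Set
$$q_i(x)=\tfrac12(x-x_i)^\top\Sigma_i^{-1}(x-x_i),\qquad \alpha_i=e^{-q_i},\qquad \alpha=1-\prod_i(1-\alpha_i).$$

With $\phi(a)=-\ln(1-a)$, the score $Q=\phi(\alpha)=\sum_i\phi(\alpha_i)$ satisfies $\alpha\le\sum_i\alpha_i\le Q$. The bound on the condition number gives
$$q_i(x)\,\|y-x_i\|^2\le\Lambda\,q_i(y)\,\|x-x_i\|^2\qquad\text{for all }x,y.\tag{1}$$

**Definition 3.2 (Adjustment and Depth).** An *OOD set* $Z\subset\mathbb R^n$ is a finite set containing no anchor. A sample $z\in Z$ is *violated* if $\alpha(z)>\xi$. While violated samples exist, a *step* selects one of them, $z$, selects $i\in\arg\max_j\alpha_j(z)$, and replaces $\Sigma_i$ by $c\Sigma_i$. The *depth* of the step is $D=\min_jq_j(z)$, evaluated before the replacement.

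Unless stated otherwise, $z$ maximizes $\alpha$ over $Z$. This is the *most-violated rule* of [1]. Ties may be resolved arbitrarily.

Steps preserve condition numbers and never decrease any $q_j$. Directly after a step, $q_i(z)=D/c$. Every step has $D<\ln(N/\xi)$, so the adjustment terminates under any selection rule.

**Definition 3.3 (Sampling Model).** Let $n\ge2$, and let $R^*\subset\mathbb R^n$ be compact with positive volume and Lipschitz boundary. The anchors are independent and uniform on $R^*$. The initial matrices may depend on the anchors. They are *admissible* if their condition numbers are at most $\Lambda$ and their smallest eigenvalue $\lambda_N$ satisfies $N^{2/n}\lambda_N\to\infty$ almost surely.

The samples in $Z\cap R^*$ are called *mislabeled*. With $\alpha$ evaluated at termination, the adjusted ODD and its *loss* are
$$\hat R_N=\{x:\alpha(x)\ge\zeta\},\qquad E_N=|R^*\setminus\hat R_N|\,/\,|R^*|.$$

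Both parameterizations analyzed in [1] are admissible. With fixed parameters, all eigenvalues lie in a fixed interval $[\lambda,\kappa]\subset(0,\infty)$. With calibrated parameters, they lie in $[\lambda_{\rm rel}\kappa_N,\kappa_N]$, where $\lambda_{\rm rel}>0$ is fixed, $\kappa_N=\tilde d_N^{\,2}\ln N$, and $\tilde d_N$ is the median nearest-neighbor distance. Almost surely, $\tilde d_N$ has order $N^{-1/n}$ [1, Lemma D.3].

## 4 The Adjusted Kernel-Based ODD

### 4.1 The Cost of Mislabeled Samples

**Theorem 4.1 (Sharp Order of the Loss).** In the sampling model, there are $\delta_0,b_1,C_1>0$, depending only on $n,R^*,\Lambda,c,\xi,\zeta$, such that the following holds for every admissible initialization and every $\delta\in(0,\delta_0]$.

(a) Almost surely, for all sufficiently large $N$, every OOD set with $\#(Z\cap R^*)\le\delta N$ gives
$$E_N\le C_1\,\delta\ln^{n/2}(1/\delta).$$

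(b) Let $Z\cap R^*$ consist of $\lfloor\delta N\rfloor$ independent uniform points, independent of the anchors. Almost surely, for all sufficiently large $N$ and every choice of $Z\setminus R^*$,
$$E_N\ge b_1\,\delta\ln^{n/2}(1/\delta).$$

The proof is given in Appendices B and C. In (a), the set $Z$ may be chosen after inspecting the anchors, and its size outside $R^*$ is unrestricted. An adversary therefore gains only a constant factor over random errors. Moreover, the constants do not depend on how wide the admissible initial kernels are.

### 4.2 A Maximum Principle

Suppose that the last step applied to kernel $i$ has sample $z$ and depth $D$. Then every final eigenvalue of $\Sigma_i$ is at least $c\|x_i-z\|^2/(2\Lambda D)$. Limiting the shrinkage thus amounts to limiting the depth. The next theorem does so without any sampling assumption.

**Theorem 4.2 (Depth Bound).** There are $b,C>0$, depending only on $n,\Lambda,\xi$, with the following property. For any $N$ anchors in a ball $B$ and any nonempty OOD set, there is a measurable function $T\colon B\to[0,\infty]$ with
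$$|\{x\in B:T(x)>t\}|\le Ce^{-bt}|B|\qquad(t\ge0)\tag{2}$$
such that every step of the most-violated rule, with sample $z$ and depth $D$, satisfies
$$D\le T(x)+\ln_+\frac{N\|x-z\|^n}{|B|}\qquad\text{for all }x\in B.\tag{3}$$

The proof is given in Appendix A. Near a typical point $x$, the elementary bound $\ln(N/\xi)$ is replaced by the logarithm of the number of anchors that a ball of radius $\|x-z\|$ holds on average. One function $T$ serves for the entire run.

### 4.3 Choice of the Selection Rule

For a parameter $D_*>0$, call a violated sample $z$ *active* if $\min_jq_j(z)<D_*$. The *sweep rule* selects the lexicographically first active sample if there is one, and the most-violated sample otherwise. Its first phase resembles the individual caps of [3]. The rule is deterministic, acts only on violated samples, and always shrinks the dominant kernel.

**Theorem 4.3 (Collapse under Another Rule).** In the sampling model with admissible initialization, let $\delta\in(0,1)$. There are $D_*$ and deterministic grids $Z_N\subset R^*$ such that, almost surely for all sufficiently large $N$, $\#Z_N\le\delta N$ and the sweep rule gives $E_N\ge1-\delta$.

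The proof is given in Appendix C.3.

### 4.4 Exclusion and Convergence

**Proposition 4.4 (Exclusion between OOD Samples).** There is $\theta_1>0$, depending only on $n,\Lambda,\xi,\zeta$, with the following property. Suppose that $\alpha\le\xi$ on $Z$, that $B(u,r)$ contains no anchor, and that every point of $B(u,r)$ is within $\theta_1r$ of $Z$. Then $\alpha(u)<\zeta$.

The required density of OOD samples depends neither on $N$ nor on the kernel widths.

**Corollary 4.5 (Convergence after Adjustment).** In the sampling model, the following holds almost surely for all sequences of OOD sets with $\#(Z_N\cap R^*)=o(N)$.

(a) With the calibrated parameters of [1], $|\hat R_N\mathbin\triangle R^*|\to0$.

(b) Let $X\supset R^*$ be a compact box, and suppose that $d(x,Z_N)\to0$ for every $x\in X\setminus R^*$. With any admissible initialization, $|(\hat R_N\cap X)\mathbin\triangle R^*|\to0$.

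Both statements are proven in Appendix D. Part (b) includes fixed kernel parameters, for which [1] bounds the region only by a growing outer halo.

## 5 Discussion

The proofs explain the exponent $n/2$. At a typical randomly mislabeled sample, the adjustment reaches a depth of order $\ln(1/\delta)$. A nearby kernel at distance $r$ then has width of order $r/\sqrt{\ln(1/\delta)}$. Within about $\sqrt{\ln(1/\delta)}$ anchor spacings of the sample, the kernels no longer bridge the gaps between anchors. Each error therefore removes the volume belonging to about $\ln^{n/2}(1/\delta)$ anchors.

### 5.1 Limitations

Theorem 4.1 is asymptotic and assumes uniform anchors, fixed coordinates, and fixed thresholds. Its constants are not optimized and deteriorate with $n$ and $\Lambda$, so they are not intended as numerical safety margins. Anchors wrongly placed outside $R^*$ are not covered. Theorem 4.3 concerns one explicit rule and does not assert that every alternative fails.

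### 5.2 Certification Impact

The deployed procedure of [1] takes as its threshold $\hat\zeta$ the $\lfloor\varepsilon(N_{\rm cal}+1)\rfloor$-th smallest affinity among $N_{\rm cal}$ held-out records. It then has to verify $\xi<\hat\zeta$. Suppose that these records are independent and uniform on $R^*$, independent of the anchors and of $Z$. If $C_1\delta\ln^{n/2}(1/\delta)<\varepsilon$ in Theorem 4.1(a), the law of large numbers gives $\hat\zeta\ge\zeta>\xi$ with probability tending to one as $N,N_{\rm cal}\to\infty$. This links a requirement on label quality to the false-exclusion budget $\varepsilon$. By Theorem 4.3, such an argument must also specify the selection rule.

## 6 Conclusion

Under uniform sampling and fixed thresholds, a small rate $\delta$ of mislabeled OOD samples asymptotically costs a kernel-based ODD a fraction of order $\delta\ln^{n/2}(1/\delta)$, both for random errors and in the worst case. This tolerance comes from a maximum principle for the most-violated rule and can disappear when violations are processed in another order. Determining the leading constant and treating mislabeled anchors remain open.

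## A Proof of the Depth Bound

In this appendix, $b$ and $C$ are positive constants that depend only on $n,\Lambda,\xi$ and may change from line to line. Let $\psi(s)=e^s-1-s\ge0$. Then $\psi(s)\ge s^2/2$ for $s\ge0$, and $e^s\le2+2\psi(s)$ for all $s$.

### A.1 Estimates at One Scale

**Lemma A.1 (Mean values of Gaussian tails).** There are $\theta_0,p\in(0,1)$ and $D_0\ge1$, depending only on $n,\Lambda$, with $4\Lambda\theta_0^2\le1$ and the following property. Suppose that every point of $B(u,\rho)$ is within $\theta_0\rho$ of $Z$, and let $y\in Z\cap B(u,3\rho)$. Then there is a random point $Y\in Z\cap B(u,3\rho)$ with mean $u$ such that
$$\frac{\mathbb E\,\alpha_j(Y)}{\alpha_j(u)}-1\ge p\left[\frac{\rho^2}{\|x_j-u\|^2}+\psi\big(q_j(u)-q_j(y)\big)\right]$$
for every kernel with $\|x_j-u\|>\rho$ and $q_j(u)\ge D_0$.

*Proof.* Translate so that $u=0$, and set
$$h=\frac1{8\Lambda\sqrt n},\quad\theta_0=\frac h{2\sqrt n},\quad p_0=\frac{\theta_0}{2(2n+3)},\quad p=\frac{p_0\theta_0^2}{16},\quad D_0=\frac{9\Lambda}{4p}.$$

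*Construction of $Y$.* Choose $y_1,\dots,y_{2n}\in Z$ within $\theta_0\rho$ of the points $\pm h\rho e_1,\dots,\pm h\rho e_n$. Then $\|y_k\|\le2h\rho\le\rho$, and every vector $v$ satisfies
$$\max_kv^\top y_k\ge(h/\sqrt n-\theta_0)\rho\|v\|=\theta_0\rho\|v\|.\tag{4}$$
Hence the convex hull of the $y_k$ contains $B(0,\theta_0\rho)$. Give mass $p_0$ to each entry of the list $y,y_1,\dots,y_{2n}$. This uses total mass at most $1/2$ and has a first moment of norm at most $\theta_0\rho/2$. The remaining mass can therefore be distributed over the $y_k$ so that the mean is zero.

*The estimate.* Let $P=\Sigma_j^{-1}$ have smallest eigenvalue $\mu$. Put $v=Px_j$ and $t=\rho\|v\|$. The inequalities $\|v\|\ge\mu\|x_j\|$, $\|v\|^2\ge2\mu q_j(0)$, and $\|v\|\|x_j\|\ge2q_j(0)$ give
$$\mu\rho^2\le t,\qquad\mu\rho^2\le\frac{t^2}{2D_0},\qquad t\ge\frac\rho{\|x_j\|}.$$
Write $S(w)=q_j(0)-q_j(w)=v^\top w-\frac12w^\top Pw$. A maximizer $y_k$ in (4) has
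$$S(y_k)\ge\theta_0t-2\Lambda h^2t=\theta_0t/2.$$
Since $Y$ is centered, $\mathbb ES(Y)\ge-\frac92\Lambda\mu\rho^2\ge-pt^2$. Consequently,
$$\mathbb Ee^{S(Y)}-1=\mathbb E\psi(S(Y))+\mathbb ES(Y)\ge2pt^2+p_0\psi(S(y))-pt^2,$$
which implies the claim. ∎

For a step with sample $z$, evaluate all kernels just before the step, and define
$$m(\rho)=\sum_{\|x_j-z\|\le\rho}\alpha_j(z),\qquad\theta(\rho)=\frac1\rho\max_{w\in B(z,2\rho)}d(w,Z)\in(0,2].$$
Thus $\theta(\rho)$ is the relative size of the largest hole of $Z$ at scale $\rho$.

**Lemma A.2 (Growth at a well-covered scale).** Let $b_0=p/(16e)$. Consider a step of the most-violated rule with depth at least $D_0$, and suppose that $\theta(\rho)\le\theta_0$.

(a) For all $\rho'\ge\rho$, $m(\rho')\le C(\rho'/\rho)^2m(\rho)$.

(b) If $m(\rho)\le b_0$, then $m(2\rho)\le(1+C\theta(\rho)^{n+1})\,m(\rho)$.

*Proof.* Set $\omega_j=\phi'(\alpha_j(z))$. Since $\alpha_j(z)\le1/e$, these weights lie in $[1,2]$. Maximality of $z$ and convexity of $\phi$ give, for every $w\in Z$,
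$$0\ge Q(w)-Q(z)\ge\sum_j\omega_j\big(\alpha_j(w)-\alpha_j(z)\big).$$
Fix $y\in Z\cap B(z,3\rho)$ and average this inequality over $w=Y$ from Lemma A.1. The anchors in $B(z,\rho)$ contribute at least $-2m(\rho)$. Therefore,
$$\sum_{\|x_j-z\|>\rho}\alpha_j(z)\left[\frac{\rho^2}{\|x_j-z\|^2}+\psi\big(q_j(z)-q_j(y)\big)\right]\le\frac2p\,m(\rho).\tag{5}$$
Dropping the terms with $\psi$ proves (a).

For (b), write $\theta=\theta(\rho)$ and $I=\{j:\rho<\|x_j-z\|\le2\rho\}$. For $j\in I$, the inequality $e^s\le8(\frac14+\psi(s))$ shows that $\alpha_j(y)$ is at most eight times the $j$-th summand of (5). Hence
$$\sum_{j\in I}\alpha_j(y)\le\frac{16}p\,m(\rho)\le\frac1e\qquad\text{for all }y\in Z\cap B(z,3\rho).\tag{6}$$
In particular, $q_j(y)\ge1$ for these $j$ and $y$.

Take a $\theta\rho$-net of $B(z,2\rho)$ with at most $C\theta^{-n}$ points, and move each point to its nearest sample in $Z$. The resulting samples lie in $B(z,3\rho)$. Each $x_j$ with $j\in I$ is within $2\theta\rho$ of one of them, say $y$. With $a=1/(4\Lambda\theta^2)\ge1$, inequality (1) gives
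$$q_j(z)\ge a\,q_j(y)\ge q_j(y)+a-1.$$
Applying (6) at each of these samples yields
$$m(2\rho)-m(\rho)\le C\theta^{-n}e^{-1/(4\Lambda\theta^2)}m(\rho)\le C\theta^{n+1}m(\rho).\qquad∎$$

### A.2 Summation over Scales

Let $B^*$ be concentric with $B$ and have 15 times its radius. For $x\notin Z$, define the Marcinkiewicz integral
$$H(x)=\int_{B^*}\frac{d(w,Z)}{\big(\|x-w\|+d(w,Z)\big)^{n+1}}\,dw.$$

**Lemma A.3 (Exponential integrability [7, 8]).** For all $t\ge0$, $|\{x\in B:H(x)>t\}|\le Ce^{-bt}|B|$.

*Proof.* Let $g\ge0$ have Hardy–Littlewood maximal function $g^*$. Two standard facts are used [9, Chapters I and III]. First, convolution of $g$ with a nonnegative, radially decreasing kernel is bounded by $g^*$ times the integral of the kernel. Second, $\|g^*\|_{k'}\le Ck\|g\|_{k'}$ for $k\ge2$ and $k'=k/(k-1)$.

For $w\notin Z$, the integrand of $H$ is such a kernel in $x-w$, and its integral depends only on $n$. By Fubini's theorem and Hölder's inequality,
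$$\int Hg\le C\int_{B^*}g^*\le Ck|B|^{1/k}\|g\|_{k'}.$$
Thus $\|H\|_k\le Ck|B|^{1/k}$. Markov's inequality with $k=t/(eC)$ proves the claim for $t\ge2eC$. Enlarging the constant covers smaller $t$. ∎

*Proof of Theorem 4.2.* Let
$$M(x)=\sup_{r>0}r^{-n}\#\{j:x_j\in B(x,r)\}.$$
The Vitali covering lemma gives $|\{M>s\}|\le CN/s$. It suffices to prove that every step with $D\ge D_0$ satisfies
$$D\le C+CH(x)+\ln\big(M(x)\|x-z\|^n\big)\qquad(x\in B\setminus Z).\tag{7}$$
Indeed, $T=D_0+C+CH+\ln_+(M|B|/N)$, with $T=\infty$ on $Z$, then satisfies (2) and (3).

Let $r_B$ be the radius of $B$ and $\rho_k=2^k\|x-z\|$. If $\rho_0\ge2r_B$, then $N\le M(x)\rho_0^n$, and (7) follows from $D<\ln(N/\xi)$. Assume therefore that $\rho_0<2r_B$. Let $K\ge0$ be the first index for which $B(z,\rho_K)$ contains all anchors. For $k<K$, one has $\rho_k<4r_B$ and $B(z,3\rho_k)\subset B^*$.

*Counting holes.* Put $\theta_k=\theta(\rho_k)$ and $\Theta=\sum_{k<K}\theta_k^{n+1}$. The ball $B(z,3\rho_k)$ contains a ball of radius $\theta_k\rho_k/2$ on which $d(\cdot,Z)\ge\theta_k\rho_k/2$. Hence
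$$\theta_k^{n+1}\le C\rho_k^{-n-1}\int_{B(z,3\rho_k)}d(w,Z)\,dw.$$
On this domain, $\|x-w\|+d(w,Z)\le7\rho_k$. Summing the geometric series in $k$ for each $w$ gives $\Theta\le CH(x)$.

Call $k<K$ *good* if $\theta_k\le\theta_0$, and *bad* otherwise. There are at most $\theta_0^{-n-1}\Theta$ bad indices.

*Propagating the bound.* Let $k_0$ be the first index that is good or equals $K$. Then $k_0\le C\Theta$. Since $B(z,\rho_{k_0})\subset B(x,2\rho_{k_0})$,
$$m(\rho_{k_0})\le e^{-D}M(x)(2\rho_{k_0})^n\le Ce^{C\Theta-D}M(x)\rho_0^n.$$
Set $m_k=\min\{m(\rho_k),b_0\}$. For a good index $k$, let $k'$ be the next index that is good or equals $K$.

- If $k'=k+1$, then $m_{k'}\le\exp(C\theta_k^{n+1})m_k$. This follows from Lemma A.2(b) when $m(\rho_k)\le b_0$ and is trivial otherwise.
- If $k'\ge k+2$, Lemma A.2(a) gives $m_{k'}\le\exp(C(k'-k-1))m_k$. Here $k'-k-1$ is the number of bad indices passed.

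Multiplying these inequalities gives $m_K\le e^{C\Theta}m_{k_0}$. Finally, $m(\rho_K)\ge\alpha(z)>\xi$, so
$$\min\{\xi,b_0\}\le Ce^{CH(x)-D}M(x)\rho_0^n.$$
This is (7). ∎

## B Proof of the Upper Bound

The adjustment commutes with dilations. In Appendices B and C, space is dilated so that $R^*$ becomes a set $G$ of volume $N$. In these units, the smallest initial eigenvalue tends to infinity, and every neighborhood of $\partial G$ of fixed width has volume $o(N)$. Constants may now depend on all the parameters listed in Theorem 4.1, but not on $\delta$ or $N$. Put $L=\ln(1/\delta)$.

Applied to the smallest ball containing $G$, Theorem 4.2 gives
$$|\{x\in G:T(x)>t\}|\le Ce^{-bt}N,\qquad D\le T(x)+n\ln_+\|x-z\|.\tag{8}$$
If $Z$ is empty, take $T=0$.

The phrase *by concentration* refers to the following consequence of McDiarmid's inequality [10] and the Borel–Cantelli lemma. If a function of $O(N)$ independent points changes by $O(1)$ when one point moves, then almost surely it differs from its mean by $o(N)$.

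### B.1 Gaps between Anchors

Let $\varrho(x)$ be the distance from $x$ to the nearest anchor. The next lemma limits what an adversary can gain from large gaps.

**Lemma B.1.** Fix $\delta\in(0,1/e]$ and $A\ge1$. Almost surely, for all large $N$ and every $Z_0\subset G$ with $\#Z_0\le\delta N$, the set
$$W=\{x\in G:\ d(x,Z_0)\le A\varrho(x),\ \ \varrho(x)\le d(x,\partial G)\}$$
has volume at most $C\delta N(A^n+L)$, where $C$ depends only on $n$.

*Proof.* The points of $W$ with $\varrho\le\sqrt n$ have volume at most $C\delta NA^n$.

Let $\mathcal U$ be the collection of half-open unit dyadic cubes that meet $Z_0$. For large $N$, at most $2N$ unit cubes meet $G$. There are thus at most $(2e/\delta)^{\delta N}$ possibilities for $\mathcal U$. Call a dyadic cube of side $2^k$, $k\ge0$, *eligible* if it lies in $G$ and is within distance $2^{k+1}A\sqrt n$ of a cube in $\mathcal U$. For each $k$, at most $J=C\delta NA^n$ cubes are eligible.

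If $x\in W$ and $2^k\sqrt n<\varrho(x)\le2^{k+1}\sqrt n$, then the dyadic cube of side $2^k$ containing $x$ is eligible and contains no anchor. After passing to maximal cubes, the rest of $W$ is covered by a disjoint family of empty eligible cubes.

A fixed disjoint family of total volume $v$ is empty with probability at most $e^{-v}$. For $v\ge v_0$, this is at most $e^{-v_0/2}e^{-v/2}$. Sum over all $\mathcal U$ and all families. The probability that some empty family has volume at least $v_0$ is then at most
$$(2e/\delta)^{\delta N}e^{-v_0/2}\prod_{k\ge0}\big(1+e^{-2^{nk}/2}\big)^J\le\exp\big(C\delta NL+CJ-v_0/2\big).$$
This is summable in $N$ if $v_0$ is a sufficiently large multiple of $\delta N(A^n+L)$. ∎

### B.2 Proof of Theorem 4.1(a)

*Exceptional points.* With $b$ as in (8), call $x\in G$ exceptional if
$$d(x,\partial G)\le L^2,\qquad T(x)>L/b,\qquad\text{or}\qquad\varrho(x)>L.$$
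The first two conditions hold on volumes $o(N)$ and at most $C\delta N$, respectively. Where the first condition fails, $\mathbb P(\varrho(x)>L)\le\exp(-|B(0,L)|)\le\delta$ for small $\delta$, because $n\ge2$. By concentration, the third condition adds volume at most $\delta N+o(N)$. The exceptional set therefore eventually has volume at most $C\delta N$, uniformly in $Z$.

*Other lost points.* Let $x$ be non-exceptional with final affinity below $\zeta$, and let $x_i$ be its nearest anchor. At termination, $q_i(x)>\ln(1/\zeta)$. Initially $q_i(x)=o(1)$ uniformly, since $\varrho(x)\le L$. For large $N$, kernel $i$ has therefore been shrunk.

Let its last step have sample $z$ and depth $D$, so that finally $q_i(z)=D/c$. By (1), $\|z-x_i\|^2\le C\varrho(x)^2D$. With $r=\|x-z\|$, the triangle inequality and (8) give
$$r^2\le C\varrho(x)^2(L+\ln_+r).$$
Using $\varrho(x)\le L$ and $\ln_+r\le r$ first yields $r\le CL^2$. Substituting this back yields
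$$r\le A\varrho(x),\qquad A=C\sqrt L.$$
For small $\delta$, it follows that $r\le AL\le L^2<d(x,\partial G)$. Hence $z\in G$, and $x$ belongs to the set $W$ of Lemma B.1 for $Z_0=Z\cap G$.

The total lost volume is thus at most $C\delta N(1+L+L^{n/2})\le C\delta NL^{n/2}$. ∎

## C Proofs of the Lower Bounds

### C.1 The Neighborhood of a Deeply Adjusted Sample

The function $F(a)=1-\prod_j(1-a_j)$ on $[0,1]^N$ satisfies
$$F(a')\le F(a)+\sum_j(a_j'-a_j)_+,\qquad F(ta)\ge tF(a)\quad(0\le t\le1).\tag{9}$$
The first inequality holds because all partial derivatives lie in $[0,1]$. The second holds because $t\mapsto F(ta)$ is concave and vanishes at zero.

**Lemma C.1.** For each $\tau\in(0,1)$, there are $\beta,D_1>0$, depending only on $\tau,n,\Lambda$, with the following property. For each $D\ge D_1$, there is a function $g\ge0$, independent of the data, with $\int g\le\tau$ and
$$\alpha(y)\le(1+\tau)\Big(\alpha(z)+\sum_jg(y-x_j)\Big)$$
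whenever $\min_jq_j(z)\ge D$ and $\|y-z\|\le\beta\sqrt D$.

*Proof.* Put $a=\beta\sqrt{\Lambda D}$ and
$$g(w)=\exp\left(-\frac{\|w\|^2}{4\Lambda\beta^2}\right)+\exp\left(-\frac D8-\frac{\tau\|w\|}{12a}\right).$$
Then $\int g\le C\beta^n+Ce^{-D/8}(a/\tau)^n$. This is at most $\tau$ if first $\beta$ is chosen small and then $D_1$ large.

Fix $j$ and let $r=\|y-x_j\|>0$. The triangle inequality for the norm defined by $\Sigma_j^{-1}$ gives
$$D\le q_j(z)\le(1+a/r)^2q_j(y).$$
If $r\le a$, it follows that $q_j(y)\ge r^2/(4\Lambda\beta^2)$. If $r>a$, it follows that $q_j(y)\ge D/4$ and $q_j(z)-q_j(y)\le3aq_j(y)/r$. In the latter case, either $q_j(z)-q_j(y)\le\ln(1+\tau)$, or $q_j(y)\ge\tau r/(6a)$ and hence $q_j(y)\ge D/8+\tau r/(12a)$.

In all cases, and trivially for $r=0$,
$$\alpha_j(y)\le(1+\tau)\alpha_j(z)+g(y-x_j).$$
Divide by $1+\tau$ and apply both parts of (9). ∎

From now on, $\tau\le1/16$ is so small that $(1+\tau)(\xi+\sqrt\tau)<\zeta$. Write $\Gamma(y)=\sum_jg(y-x_j)$. For $z\in Z$ and $D\ge D_1$, Lemma C.1 gives at termination
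$$\min_jq_j(z)\ge D,\quad\|y-z\|\le\beta\sqrt D,\quad\Gamma(y)\le\sqrt\tau\quad\Longrightarrow\quad\alpha(y)<\zeta.\tag{10}$$

### C.2 Proof of Theorem 4.1(b)

Throughout, $\delta$ is small and fixed, and $N$ is large.

*Isolated samples.* Let $r_1$ be the radius of a ball of volume $1/\delta$. Call $z\in Z$ *isolated* if $B(z,r_1)$ lies in $G$ and contains no other sample of $Z$. This property depends only on the mislabeled samples. The expected number of isolated samples is $(e^{-1}+o(1))\delta N$. They are more than $r_1$ apart, so moving one sample changes their number by $O(1)$. By concentration, eventually there are at least $\delta N/3$ of them.

Set $K=\frac12|B(0,\sqrt{r_1})|$, a constant multiple of $\delta^{-1/2}$. Call an isolated sample $z$ *regular* if

1. $B(z,r_1/2)$ contains a point $x$ with $T(x)\le L$, and
2. $B(z,\sqrt{r_1})$ contains at least $K$ anchors.

The balls $B(z,r_1/2)$ are disjoint and have volume $2^{-n}/\delta$. By (8), the first condition fails for at most $C\delta^{1+b}N$ isolated samples. Conditionally on the mislabeled samples, Chebyshev's inequality shows that the second condition fails with probability at most $2/K$. By concentration, it fails for at most $2\delta N/K+o(N)$ samples. Hence at least three quarters of the isolated samples are regular.

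*Depth at a regular sample.* Let $z$ be regular. At termination, $\sum_j\alpha_j(z)\le\phi(\xi)$. Some anchor $x_j\in B(z,\sqrt{r_1})$ therefore has
$$q_j(z)\ge\ln(K/\phi(\xi))\ge L/3.$$
Initially $q_j(z)=o(1)$, so this kernel has been shrunk. Let its last step have sample $z'$ and depth $D'$.

Suppose that $z'\ne z$. Then $r=\|z'-z\|>r_1$ and $\|z'-x_j\|\ge r/2$. By (1), the final kernel satisfies
$$D'=c\,q_j(z')\ge\frac{c\,r^2}{4\Lambda r_1}\,q_j(z)\ge\frac{cLr}{12\Lambda}.$$
However, (8) at the point $x$ from the first condition gives $D'\le L+n\ln(2r)$. For small $\delta$, these bounds are incompatible for every $r>r_1$.

Thus $z'=z$ and $D'\ge cL/3$. Exponents never decrease, so $\min_iq_i(z)\ge cL/3$ at termination.

*Lost volume.* Apply Lemma C.1 with $D=cL/3$. Let $U$ be the union of the balls $B(z,\beta\sqrt D)$ over all isolated samples. Since $\beta\sqrt D\le r_1/2$, these balls are disjoint and lie in $G$. Hence $|U|\ge b\,\delta NL^{n/2}$.

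The set $U$ is independent of the anchors. Given $U$, the integral $\int_U\Gamma$ has mean at most $\tau|U|$ and changes by at most $\tau$ when an anchor moves. By concentration, it is eventually at most $2\tau|U|$. Thus $\Gamma>\sqrt\tau$ on at most a fraction $2\sqrt\tau\le1/2$ of $U$.

The balls around regular samples make up at least three quarters of $U$. By (10), at least $|U|/4$ is lost. ∎

### C.3 Proof of Theorem 4.3

*Parameters.* Decrease $\tau$ so that also $3\tau+\sqrt\tau\le\delta$. Let $Z=G\cap r_2\mathbb Z^n$ with $r_2^n=2/\delta$. Then $\#Z=(\delta/2+o(1))N$, and almost surely $Z$ contains no anchor. Choose $D_*\ge D_1$ with $\beta\sqrt{D_*}\ge r_2\sqrt n$, and choose an integer $K$ with $Ke^{-9\Lambda D_*/c}>\phi(\xi)$.

Call $z\in Z$ *supplied* if $B(z+2r_3e_1,r_3)$ contains at least $K$ anchors. Fix $r_3$ so large that this fails with probability at most $\tau$ whenever the ball lies in $G$. By concentration, the cells $z+[0,r_2)^n$ of supplied samples eventually cover $G$ up to volume $3\tau N$.

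*The sweep.* Let $z$ be supplied. Consider the first moment at which $z$ and all lexicographically earlier samples are inactive. Every preceding step had depth below $D_*$ and used a sample $z'$ whose first coordinate is at most that of $z$.

An anchor $x_j\in B(z+2r_3e_1,r_3)$ has $\|x_j-z\|\le3r_3$ and $\|x_j-z'\|\ge r_3$ for every such $z'$. If its kernel has been shrunk, (1) applied to its latest step gives $q_j(z)\le9\Lambda D_*/c$. If it has not, the same bound holds for large $N$ by admissibility.

Therefore $Q(z)\ge Ke^{-9\Lambda D_*/c}>\phi(\xi)$, and $z$ is still violated. Since it is inactive, $\min_jq_j(z)\ge D_*$. This inequality persists until termination.

*Lost volume.* Apply Lemma C.1 with $D=D_*$. Since $\int\Gamma\le\tau N$, the set $\{\Gamma>\sqrt\tau\}$ has volume at most $\sqrt\tau N$. By (10), every other point in the cell of a supplied sample is rejected. The retained part of $G$ has volume at most $(3\tau+\sqrt\tau)N\le\delta N$. ∎

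## D Proofs of Exclusion and Convergence

*Proof of Proposition 4.4.* Choose $\theta_1\in(0,\theta_0)$ so that
$$t:=\exp(-9\Lambda D_0\theta_1^2/\theta_0^2)>\xi/\zeta.$$
Take $Y$ from Lemma A.1 with $\rho=\theta_1r/\theta_0$ and any $y\in Z\cap B(u,3\rho)$. All anchors are farther than $r>\rho$ from $u$.

If $q_j(u)\ge D_0$, the lemma gives $\mathbb E\alpha_j(Y)\ge\alpha_j(u)$. If $q_j(u)<D_0$, then
$$\mathbb Eq_j(Y)=q_j(u)+\tfrac12\mathbb E(Y-u)^\top\Sigma_j^{-1}(Y-u)\le q_j(u)+9\Lambda D_0\rho^2/r^2,$$
and Jensen's inequality gives $\mathbb E\alpha_j(Y)\ge t\alpha_j(u)$. The latter bound thus holds for every $j$. Since $\phi$ is increasing and convex,
$$\sum_j\phi(t\alpha_j(u))\le\mathbb EQ(Y)\le\phi(\xi).$$
By (9), $t\alpha(u)\le F(t\alpha_1(u),\dots,t\alpha_N(u))\le\xi$. Hence $\alpha(u)<\zeta$. ∎

*Proof of Corollary 4.5.* Theorem 4.1(a), applied along a sequence $\delta\to0$, gives $|R^*\setminus\hat R_N|\to0$ in both cases.

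For (a), the adjustment never increases the affinity, so $\hat R_N$ is contained in the unadjusted region $R_N$. In the sampling model with calibrated parameters, $|R_N\mathbin\triangle R^*|\to0$ almost surely [1, Theorem D.5]. Hence $|\hat R_N\setminus R^*|\to0$.

For (b), let $u\in\operatorname{int}(X)\setminus R^*$ and choose $r>0$ with $B(u,r)\subset X\setminus R^*$. The functions $d(\cdot,Z_N)$ are 1-Lipschitz, so they converge to zero uniformly on this ball. By Proposition 4.4, eventually $u\notin\hat R_N$. Dominated convergence gives $|(\hat R_N\cap X)\setminus R^*|\to0$. ∎
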